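# STABLE SOLVABILITY OF VECTOR KY FAN INEQUALITIES WITH APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines which solutions of a vector Ky Fan inequality survive small perturbations. The problems considered have $m$ criteria ordered by $R^m_+$ and a compact convex feasible set $X$ in a locally convex space. Their functions are continuous, convex in the second variable, and zero on the diagonal. If $\dim X\ge 2m+1$, infinite dimension included, a closed set of solutions is essential exactly when it is essential for the family of weighted scalar inequalities. In finite dimension, this turns essentiality into an extension problem for an explicit map into a sphere. The bound $2m+1$ cannot be lowered when $m\ne1,3,7$. If perturbations need only satisfy the weaker diagonal condition of the existence theory, then, in finite dimension, an isolated component is essential exactly when its index is nonzero. As applications, the essentiality of isolated interior solutions of vector variational inequalities in $R^n$ is characterized by homotopy groups of spheres. For rational semialgebraic data, the essentiality of a component is shown to be decidable when $n\ge2m+1$ and undecidable when $n=9$, $m=7$.

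**Keywords** Cohomotopy, essential component, scalarization, vector Ky Fan inequality, vector variational inequality.

## 1 Introduction and Preliminaries

The inequality of Fan [1] lies behind many existence theorems in optimization and game theory. Its vector-valued versions play the same role for problems with several criteria, see [2]. Yu and Peng [3] proved that a vector Ky Fan inequality on a compact convex set has a nonempty compact solution set under cone semicontinuity and cone quasiconvexity, and they compared their KKM approach with the approach by topological degree. Once solutions exist, one wants to know which of them survive small errors in the data. Such solutions are called essential, as in the work of Kinoshita [4] on fixed points. Tan, Yu, and Yuan [5] studied the generic stability of scalar Ky Fan inequalities. Yu and Xiang [6] proved that a scalar inequality has an essential component of solutions, and Yang and Yu [7] proved this for vector inequalities. These theorems do not say which components are essential. That question was settled by O'Neill [8] for fixed points on manifolds, and by Govindan and Wilson [9] for uniformly hyperstable Nash equilibria. In both cases the criterion is a nonzero index. We know of no corresponding characterization for vector problems.

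In this paper, we give one for continuous convex problems with $m$ criteria that vanish on the diagonal. The solution set of such a problem is the union of the solution sets of its weighted sums. However, a perturbation of the vector problem changes these sums only in a way that is affine in the weight. Our main result, Theorem 2.1, says that when $\dim X\ge2m+1$ these special perturbations can remove every set of solutions that arbitrary perturbations of the weighted sums can remove. In finite dimension this yields a complete topological criterion (Theorem 2.3). The statement fails in dimension $2m$ for every $m\ne1,3,7$ (Theorem 3.4). We also show that, in finite dimension, the index is the complete criterion for the wider class of perturbations allowed by the hypotheses of [3] (Theorem 2.5).

Throughout, $E$ is a real Hausdorff locally convex space and $X$ is a nonempty compact convex subset of $E$. We put $C=R^m_+$ and denote the unit simplex of $R^m$ by $\Delta$. A convex body is a compact convex subset of $R^n$ with nonempty interior. For $\xi=(\xi_1,\cdots,\xi_m)\in(R^n)^m$ and $\lambda\in\Delta$, we write $\xi\lambda=\sum_i\lambda_i\xi_i$. The symbol $\|\cdot\|$ denotes the supremum norm, with the maximum taken over the criteria.

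Given $\phi:X\times X\to R^m$, the vector Ky Fan inequality (for short, VKFI) asks for $x^*\in X$ with
$$\phi(x^*,y)\notin-\mathrm{int}C,\quad\forall y\in X.$$
Its solution set is denoted by $S(\phi)$.

**Definition 1.1** Let $\mathcal M$ be the set of continuous $\phi:X\times X\to R^m$ such that $\phi(x,x)=0$ and each $\phi_i(x,\cdot)$ is convex. Let $\mathcal W$ be the set of continuous $\Phi:X\times\Delta\times X\to R$ such that $\Phi(x,\lambda,x)=0$ and $\Phi(x,\lambda,\cdot)$ is convex. For $\Phi\in\mathcal W$, put
$$S(\Phi)=\{x\in X:\ \exists\lambda\in\Delta,\ \Phi(x,\lambda,y)\ge0,\ \forall y\in X\}.$$
The weighted family of $\phi\in\mathcal M$ is $\widehat\phi(x,\lambda,y)=\sum_i\lambda_i\phi_i(x,y)$.

By the separation theorem, $S(\widehat\phi)=S(\phi)$. Clearly $\|\widehat\psi-\widehat\phi\|=\|\psi-\phi\|$.

**Definition 1.2** A closed set $Y\subset X$ is stable for $\phi\in\mathcal M$ if $S(\psi)\cap Y\ne\emptyset$ for all $\psi\in\mathcal M$ sufficiently close to $\phi$. A nonempty closed set $K\subset S(\phi)$ is essential for $\phi$ if every closed neighborhood of $K$ in $X$ is stable. For $\Phi\in\mathcal W$, both notions are defined in the same way, with perturbations in $\mathcal W$.

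On a compact set containing no solution, $\min_y\max_i\phi_i(x,y)$ has a negative maximum, so small perturbations have no solution there. Hence, if $Y$ is a closed neighborhood of $K$ with $Y\cap S(\phi)=K$, then $K$ is essential if and only if $Y$ is stable.

We shall use the following classical results.

**Lemma 1.3** (see [10, 11]) 1) *Let $Y$ be a metric space, and let $P(x)$, $x\in Y$, be nonempty convex subsets of a Euclidean space such that $\{x:y\in P(x)\}$ is open for every $y$. Then $P$ has a continuous selection.*

2) (Borsuk) *Let $A$ be a closed subset of a metric space $Y$. If two maps $A\to R^n\setminus\{0\}$ are homotopic and one extends to a map $Y\to R^n\setminus\{0\}$, then so does the other.*

3) (Hopf) *Let $O\subset R^n$ be bounded, open, and connected. If $G:\overline O\to R^n$ is continuous, has no zero on $\partial O$, and has degree zero, then $G|_{\partial O}$ extends to a map $\overline O\to R^n\setminus\{0\}$.*

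**Lemma 1.4** (Blakers–Massey, see [12, Chapter 4]) *Let $V_1,V_2$ be open subsets of a Euclidean space such that both pairs $(V_i,V_1\cap V_2)$ are $a$-connected, $a\ge1$. Let $\Omega$ be the space of paths in $V_1\cup V_2$ that start in $V_1$ and end in $V_2$. Then every homotopy fiber of the inclusion of $V_1\cap V_2$ into $\Omega$ as the constant paths is $(2a-2)$-connected.*

The next lemma is a finite dimensional form of the selection theorem of Uspenskij [13]. We include a proof.

**Lemma 1.5** *Let $Z\subset R^q$ be compact, $B$ be a normed space, and $\Gamma\subset Z\times B$ be relatively open. If every section $\Gamma(z)$ is nonempty and $(q-1)$-connected, then $\Gamma$ has a continuous selection.*

*Proof* For $j=0,\cdots,q$ we construct a finite set $\mathcal V_j$ of new vertices and closed sets $Z_v$, $v\in\mathcal V_j$, whose relative interiors cover $Z$. Let $N_j(z)$ be the complex whose simplices consist of vertices $v$ with $z\in Z_v$, at most one from each of $\mathcal V_0,\cdots,\mathcal V_j$. At the same time we construct a continuous map $h$ on $\bigcup_zN_j(z)$ with $h(N_j(z))\subset\Gamma(z)$ for all $z$.

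Start with $N_{-1}(z)=\emptyset$. Since $\dim N_{j-1}(z)\le q-1$, the map $h$ extends over the cone on $N_{j-1}(z)$ with values in $\Gamma(z)$. The image of this cone is compact. So $z$ has a closed neighborhood on which the image lies in $\Gamma(z')$ and $N_{j-1}(z')\subset N_{j-1}(z)$. Choose finitely many such neighborhoods whose interiors cover $Z$, and let their cone points form $\mathcal V_j$. This completes step $j$.

Now triangulate $R^q$ so finely that, for each $j$-simplex $\tau$, the union of the simplices containing $\tau$ meets $Z$ inside some $Z_v$ with $v\in\mathcal V_j$. Send the barycenter of $\tau$ to this $v$, and extend linearly over the barycentric subdivision. We obtain a continuous map $\nu$ on $Z$ with $\nu(z)\in N_q(z)$. Then $h\circ\nu$ is a selection. ∎

The following lemma is the key to the paper.

**Lemma 1.6** *Let $n\ge2m+1$, $Y\subset R^n$ be compact, and $D\subset Y\times(R^n)^m$ be relatively open. Suppose that $\xi:Y\times\Delta\to(R^n)^m$ is continuous and*
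$$\xi(x,\lambda)\in D(x),\quad\xi(x,\lambda)\lambda\ne0,\quad\forall(x,\lambda)\in Y\times\Delta.$$
*Then there is a continuous $\eta:Y\to(R^n)^m$ with $\eta(x)\in D(x)$ and $\eta(x)\lambda\ne0$ for all $(x,\lambda)\in Y\times\Delta$.*

*Proof* We remove the dependence on the coordinates of $\lambda$ one at a time. Let $(\mathrm P_j)$ be the following statement: there is a continuous map $\xi^j$ on $Y\times[0,1]^j$ such that $\xi^j(x,t)\in D(x)$, and $\xi^j(x,t)\lambda\ne0$ whenever $\lambda\in\Delta$ and $(\lambda_1,\cdots,\lambda_j)=t$. Composing $\xi$ with a retraction of $[0,1]^{m-1}$ onto the projection of $\Delta$ gives $(\mathrm P_{m-1})$. The conclusion is $(\mathrm P_0)$. So let $j\ge1$ and assume $(\mathrm P_j)$.

Put $q=n+j-1$ and $Z=Y\times[0,1]^{j-1}\subset R^q$. For $z=(x,t')\in Z$, let
$$\sigma(z)=\{\lambda\in\Delta:(\lambda_1,\cdots,\lambda_{j-1})=t'\}.$$
This is a convex polytope, possibly empty, of dimension at most $m-j$. For a closed interval $I\subset[0,1]$, put
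$$A_I(z)=\{\zeta\in D(x):\ \zeta\lambda\ne0\text{ for all }\lambda\in\sigma(z)\text{ with }\lambda_j\in I\}.$$
Each $A_I$ has open graph, and $(\mathrm P_{j-1})$ says that $A_{[0,1]}$ has a continuous selection.

By compactness, there are $0=c_0<\cdots<c_N=1$ such that $\xi^j(z,t)\in A_{I_l}(z)$ for all $z\in Z$ and $t\in I_l:=[c_{l-1},c_l]$. We construct by induction continuous maps $\gamma_l$ on $Z\times[0,1]$ with
$$\gamma_l(z,t)\in A_{I_l}(z),\qquad\gamma_l(z,0)\in A_{[0,c_l]}(z),\qquad\gamma_l(z,1)=\xi^j(z,c_l).$$
Then $\gamma_N(\cdot,0)$ is the required selection. Take $\gamma_1(z,t)=\xi^j(z,c_1)$.

Suppose that $\gamma_l$ is given and $l<N$. For fixed $z$, put $V_1=A_{[0,c_l]}(z)$ and $V_2=A_{I_l\cup I_{l+1}}(z)$. Then
$$V_1\cap V_2=A_{[0,c_{l+1}]}(z),\qquad V_1\cup V_2=A_{I_l}(z).$$
Only the inclusion $A_{I_l}(z)\subset V_1\cup V_2$ needs proof. If $\zeta\in A_{I_l}(z)$ belonged to neither set, it would annihilate some $\lambda,\lambda'\in\sigma(z)$ with $\lambda_j<c_{l-1}$ and $\lambda'_j>c_l$. It would then annihilate a point of the segment $[\lambda,\lambda']$ whose $j$th coordinate lies in $I_l$, a contradiction.

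The set of all $\zeta$ that annihilate some point of $\sigma(z)$ is semialgebraic, of codimension at least $n-m+j$. It contains $V_1\setminus V_2$ and $V_2\setminus V_1$. By general position, both pairs $(V_i,V_1\cap V_2)$ are $a$-connected with $a=n-m+j-1$.

The path $\gamma_l(z,\cdot)$ runs from $V_1$ to $V_2$ inside $V_1\cup V_2$. The homotopy fiber over it, in the sense of Lemma 1.4, consists of the continuous maps $h:[0,1]^2\to V_1\cup V_2$ such that
$$h(0,\cdot)=\gamma_l(z,\cdot),\quad h(s,0)\in V_1,\quad h(s,1)\in V_2,\quad h(1,\cdot)\text{ is constant}.$$
It is $(q-1)$-connected, because
$$2a-2=2n-2m+2j-4\ge n+2j-3\ge q-1.$$
Write $h(s,t)=(1-s)\gamma_l(z,t)+k(s,t)$. Then $k$ belongs to the fixed Banach space of continuous maps on $[0,1]^2$ with $k(0,\cdot)=0$ and $k(1,\cdot)$ constant. The remaining conditions on $(z,k)$ are open. By Lemma 1.5, we can choose $h=h_z$ continuously in $z$.

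Let $\gamma_{l+1}(z,\cdot)$ first follow $h_z(\cdot,1)$ backwards and then follow $\xi^j(z,\cdot)$ over $I_{l+1}$. This path starts in $V_1\cap V_2$ and stays in $A_{I_{l+1}}(z)$, since $V_2\subset A_{I_{l+1}}(z)$. The induction is complete. ∎

**Remark 1.7** Lemma 1.6 is in the spirit of the disjunction theorems of Hatcher and Quinn [14]. The use of the Blakers–Massey theorem for such questions is known, see Klein and Williams [15]. Here it applies because the set of weights annihilated by a given $\zeta$ is convex.

The next observation is essentially due to Franek and Krčál [16].

**Lemma 1.8** *Let $Z$ be a compact metric space and $G:Z\to R^n$ be continuous. The following two numbers are equal:*

(i) *the infimum of $\|G'-G\|$ over all continuous $G':Z\to R^n\setminus\{0\}$;*

(ii) *the infimum of those $\varepsilon>0$ for which the restriction of $G$ to $\{|G|\ge\varepsilon\}$ extends to a map $Z\to R^n\setminus\{0\}$.*

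*Their common value is denoted by $\rho(G,Z)$.*

*Proof* If $G'$ has no zero and $\|G'-G\|<\varepsilon$, then the linear homotopy from $G$ to $G'$ has no zero on $\{|G|\ge\varepsilon\}$, and Lemma 1.3 2) applies. Conversely, let $G'$ be an extension for $\varepsilon$, and let $\varepsilon'>0$. Multiply $G'$ by a continuous function with values in $(0,1]$ that equals $1$ on $\{|G|\ge\varepsilon+\varepsilon'\}$ and is sufficiently small on $\{|G|\le\varepsilon\}$. The product is within $\varepsilon+\varepsilon'$ of $G$. ∎

**Lemma 1.9** *Let $\phi\in\mathcal M$, $\Psi\in\mathcal W$, and $\varepsilon>0$. There are a continuous linear map $L:E\to R^N$ and functions $\phi'$, $\Psi'$ in the classes $\mathcal M$, $\mathcal W$ of $L(X)$ such that*
$$|\phi_i(x,y)-\phi_i'(Lx,Ly)|<\varepsilon,\qquad|\Psi(x,\lambda,y)-\Psi'(Lx,\lambda,Ly)|<\varepsilon$$
*for all $i,x,y,\lambda$. This remains true if further coordinates are added to $L$.*

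*Proof* By the Hahn–Banach and Dini theorems, a continuous convex function on $X$ is a uniform limit of maxima of finitely many continuous affine functions. The map $(x,\lambda)\mapsto\Psi(x,\lambda,\cdot)$ is continuous for the supremum norm, and the topology of the compact set $X$ is the weak topology. Hence there are such maxima $f_1,\cdots,f_r$ and a partition of unity $\beta_1,\cdots,\beta_r$ on $X\times\Delta$, depending on $x$ only through finitely many functionals, such that $\|\Psi(x,\lambda,\cdot)-f_j\|<\varepsilon/2$ whenever $\beta_j(x,\lambda)>0$. The function $\sum_j\beta_j(x,\lambda)(f_j(y)-f_j(x))$ is within $\varepsilon$ of $\Psi$. Treat each $\phi_i$ in the same way, and let $L$ consist of all the functionals used. ∎

Now let $X\subset R^n$ be a convex body, and fix $x_0\in\mathrm{int}X$. Given $\phi\in\mathcal M$ and $\delta>0$, there is $\theta\in(0,1/2]$ such that
$$|\phi_i(x,x+t(y-x))|\le\delta/8,\quad\forall i,\ \forall x,y\in X,\ \forall t\in[0,2\theta].\tag{1}$$
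Let $D_i(x)$ be the set of $\zeta\in R^n$ such that
$$\langle\zeta,y-x\rangle<\phi_i(x,y)+\delta\ \text{ for all }y\in X,\qquad\langle\zeta,x_0-x\rangle<0\ \text{ if }x\in\partial X,\tag{2}$$
and put $D(x)=\prod_iD_i(x)$.

**Lemma 1.10** *Under (1), the following statements hold:*

1) *$D$ has open graph and nonempty convex values;*

2) *for $x\in X$ and $g\in\mathrm{int}X\setminus\{x\}$, there are $w\in X$ with $x\in[w,g]$ and $\xi\in D(x)$ such that, for every $\lambda\in\Delta$,*
$$\widehat\phi(x,\lambda,w)>-\theta\delta/2\ \Rightarrow\ \langle\xi\lambda,g-x\rangle<0.$$

*Proof* 1) The values are convex, and the graph is open because $X$ and $\partial X$ are compact. An affine minorant of $\phi_i(x,\cdot)$ whose value at $x$ exceeds $-\delta$ gives a vector satisfying the first condition in (2). If $x\in\partial X$, add a large multiple of an outer normal at $x$ to obtain the second.

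2) If $x\in\partial X$, take $w=x$ and add a large multiple of an outer normal to each component of an element of $D(x)$. Then $\langle\xi_i,g-x\rangle<0$ for all $i$.

Let $x\in\mathrm{int}X$. Take $b\in\partial X$ with $x\in(b,g)$, and put $w=x+\theta(b-x)\in\mathrm{int}X$. Let $\zeta_i$ be a subgradient of $\phi_i(x,\cdot)$ at $w$. Testing it at $x$ and at $2w-x$, and using (1), we get
$$\phi_i(x,w)\le\langle\zeta_i,w-x\rangle\le\delta/4.$$
Hence $\langle\zeta_i,y-x\rangle\le\phi_i(x,y)+3\delta/8$ on $X$. Let $\nu$ be an outer normal at $b$ with $\langle\nu,b-x\rangle=1$, so that $\langle\nu,y-x\rangle\le1$ on $X$. Then $\xi_i=\zeta_i+\delta\nu/2$ belongs to $D_i(x)$, and
$$\langle\xi\lambda,w-x\rangle\ge\widehat\phi(x,\lambda,w)+\theta\delta/2.$$
Since $w-x$ is a negative multiple of $g-x$, the implication follows. ∎

## 2 Characterization of the Essential Sets of VKFIs

**Theorem 2.1** *Let $X$ be a nonempty, convex, and compact subset of a Hausdorff locally convex space, and let $\phi\in\mathcal M$. Suppose that $\dim X\ge2m+1$, where $\dim X$ may be infinite. Then*

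1) *a closed set $Y\subset X$ is stable for $\phi$ if and only if it is stable for $\widehat\phi$; and*

2) *a nonempty closed set $K\subset S(\phi)$ is essential for $\phi$ if and only if it is essential for $\widehat\phi$.*

*The "if" parts hold in every dimension.*

*Proof* Statement 2) follows from 1). The "if" part of 1) holds because $S(\widehat\psi)=S(\psi)$ for all $\psi\in\mathcal M$. We prove the converse in two steps.

*Step 1* Let $X\subset R^n$ be a convex body with $n\ge2m+1$, and let $\delta,\theta$ satisfy (1). Suppose that $\Psi\in\mathcal W$, $\|\Psi-\widehat\phi\|<\theta\delta/2$, and $S(\Psi)\cap Y=\emptyset$. We construct $\psi\in\mathcal M$ with $\|\psi-\phi\|\le\delta$ and $S(\psi)\cap Y=\emptyset$.

By Lemma 1.3 1), there is a continuous $g:Y\times\Delta\to\mathrm{int}X$ with $\Psi(x,\lambda,g(x,\lambda))<0$. In particular, $g(x,\lambda)\ne x$. If $w\in X$ and $x\in[w,g(x,\lambda)]$, convexity gives $\Psi(x,\lambda,w)\ge0$, and so $\widehat\phi(x,\lambda,w)>-\theta\delta/2$. By Lemma 1.10, the convex set
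$$\{\xi\in D(x):\langle\xi\lambda,g(x,\lambda)-x\rangle<0\}$$
is nonempty, and it has open graph in $(x,\lambda)$. A continuous selection of it satisfies the hypotheses of Lemma 1.6. Therefore $D$ has a continuous selection $\eta$ on $Y$ with
$$0\notin\mathrm{co}\{\eta_1(x),\cdots,\eta_m(x)\},\quad\forall x\in Y.$$
Since $D$ has open graph and nonempty convex values, Tietze's theorem and a partition of unity extend $\eta$ to a continuous selection of $D$ on $X$. Define
$$\psi_i(x,y)=\max\{\phi_i(x,y)-\delta,\ \langle\eta_i(x),y-x\rangle\}.$$
Then $\psi\in\mathcal M$, and $\|\psi-\phi\|\le\delta$ by (2).

Let $x\in Y$. There is a feasible direction $v$ with $\langle\eta_i(x),v\rangle<0$ for all $i$. For $x\in\mathrm{int}X$ it is given by separation, and for $x\in\partial X$ we take $v=x_0-x$. Thus $\psi(x,x+tv)\in-\mathrm{int}C$ for small $t>0$, and $x\notin S(\psi)$.

*Step 2* Let $X$ be general, and suppose that $Y$ is nonempty and not stable for $\widehat\phi$. Fix $\delta>0$. By compactness, choose $\theta\in(0,1/2]$ so that (1) holds with $\delta/16$ in place of $\delta/8$. Choose $\Psi\in\mathcal W$ with $\|\Psi-\widehat\phi\|<\theta\delta/4$ and $S(\Psi)\cap Y=\emptyset$. There is $c>0$ with $\min_y\Psi(x,\lambda,y)\le-c$ on $Y\times\Delta$.

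Apply Lemma 1.9 with $\varepsilon<\min\{c,\theta\delta/8\}$, adding coordinates to $L$ until $\dim L(X)\ge2m+1$. The set $L(X)$ is a convex body in its affine hull. Moreover, $\phi'$ satisfies (1), $\|\Psi'-\widehat{\phi'}\|<\theta\delta/2$, and $S(\Psi')\cap L(Y)=\emptyset$. Step 1 gives $\psi'$ within $\delta$ of $\phi'$ with no solution in $L(Y)$. The function $\psi(x,y)=\psi'(Lx,Ly)$ belongs to $\mathcal M$, is within $2\delta$ of $\phi$, and has no solution in $Y$. Since $\delta$ is arbitrary, $Y$ is not stable for $\phi$. ∎

Next we make the criterion explicit. Let $X\subset R^n$ be a convex body and $\Pi$ be the metric projection onto $X$. For $\Phi\in\mathcal W$ and $z\in R^n$, put
$$p_\Phi(x,\lambda)=\mathop{\mathrm{argmin}}_{y\in X}\Big\{\Phi(x,\lambda,y)+\tfrac12|y-x|^2\Big\},\qquad G_\Phi(z,\lambda)=z-p_\Phi(\Pi z,\lambda).$$
The map $p_\Phi$ is the proximal map familiar from the theory of gap functions [17]. Both maps are continuous. We have $G_\Phi(z,\lambda)=0$ exactly when $z\in X$ and $\Phi(z,\lambda,\cdot)\ge0$. Also $\Phi(x,\lambda,p_\Phi(x,\lambda))<0$ whenever $p_\Phi(x,\lambda)\ne x$. Strong convexity gives $\|p_\Psi-p_\Phi\|^2\le2\|\Psi-\Phi\|$.

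**Lemma 2.2** *Let $X\subset R^n$ be a convex body and $\Phi\in\mathcal W$. A nonempty closed set $K\subset S(\Phi)$ is essential for $\Phi$ if and only if $\rho(G_\Phi,U\times\Delta)>0$ for every compact neighborhood $U$ of $K$ in $R^n$.*

*Proof* $\Leftarrow$ Suppose that a closed neighborhood $Y$ of $K$ in $X$ is not stable. Choose $U$ with $\Pi(U)\subset Y$. If $\Psi$ has no solution in $Y$, then $G_\Psi$ has no zero on $U\times\Delta$. Letting $\Psi\to\Phi$ gives $\rho(G_\Phi,U\times\Delta)=0$.

$\Rightarrow$ Suppose that $\rho(G_\Phi,U\times\Delta)=0$. Take a closed neighborhood $Y$ of $K$ in $X$ with $Y\subset\mathrm{int}U$. We may assume that $X$ contains the ball of radius $r$ about $0$. For small $s>0$ we have $(1+s)Y\subset U$. Choose $G'$ without zeros and within $rs$ of $G_\Phi$ on $U\times\Delta$, and put
$$p'(x,\lambda)=x-\frac{G'((1+s)x,\lambda)}{1+s},\quad(x,\lambda)\in Y\times\Delta.$$
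The point $(1+s)p'(x,\lambda)$ is within $rs$ of $X$, so $p'(x,\lambda)\in X$. Moreover, $p'(x,\lambda)\ne x$, and $p'\to p_\Phi$ uniformly on $Y\times\Delta$ as $s\to0$.

Fix $\delta>0$ and put $\kappa(x,\lambda)=-\min_y\Phi(x,\lambda,y)$. Take $s$ so small that $\Phi(x,\lambda,p'(x,\lambda))<0$ on the compact subset $\{\kappa\ge\delta/4\}$ of $Y\times\Delta$. Extend $p'$ continuously to a map $X\times\Delta\to X$. Let $\chi:X\times\Delta\to[0,1]$ be continuous, equal to $1$ where $\kappa\le\delta/4$ and to $0$ where $\kappa\ge\delta/2$. With $\tau=\delta/(2(\mathrm{diam}X)^2)$, define
$$\Psi=(1-\chi)\Phi+\chi\max\{\Phi-\delta,\ \tau\langle x-p',y-x\rangle\}.$$
Where $\chi>0$, the linear term is at most $\delta/2\le\Phi+\delta$. Hence $\Psi\in\mathcal W$ and $\|\Psi-\Phi\|\le\delta$.

For $(x,\lambda)\in Y\times\Delta$, let $y=x+t(p'-x)$ with small $t>0$. The maximum is negative at $y$, and so is $\Phi$ if $\chi<1$. Thus $S(\Psi)\cap Y=\emptyset$, and $Y$ is not stable. ∎

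Theorem 2.1 and Lemmas 1.8 and 2.2 give the following theorem.

**Theorem 2.3** *Let $X\subset R^n$ be a convex body, $n\ge2m+1$, $\phi\in\mathcal M$, and $G=G_{\widehat\phi}$. For a nonempty closed set $K\subset S(\phi)$, the following statements are equivalent:*

(i) *$K$ is essential for $\phi$;*

(ii) *for every compact neighborhood $U$ of $K$ in $R^n$, there is $\varepsilon>0$ such that the map*
$$G/|G|:\ A_\varepsilon=\{(z,\lambda)\in U\times\Delta:|G(z,\lambda)|\ge\varepsilon\}\to S^{n-1}$$
*has no continuous extension to $U\times\Delta$.*

*The implication* (ii) $\Rightarrow$ (i) *holds for all $n$ and $m$.*

**Remark 2.4** For $m\ge2$ and $n\ge 2m+1$, the dimension $n+m-1$ of $U\times\Delta$ lies in the stable range. By the cohomotopy sequence [18], the obstruction in (ii) is then a single element of the abelian group $\pi^n(U\times\Delta,A_\varepsilon)$. Note that $K$ need not be a component and may meet $\partial X$.

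The perturbations considered so far vanish on the diagonal, as they do for variational inequalities and games. The existence theorem [3, Theorem 2.2] needs less. Let $\mathcal N$ be the set of bounded $\psi:X\times X\to R^m$ that are $C$-upper semi-continuous in $x$ and $C$-quasiconvex in $y$, with $\psi(x,x)\notin-\mathrm{int}C$. By [3, Lemmas 1.5 and 1.7], the condition $\psi(x,y)\in-\mathrm{int}C$ is then open in $x$ and convex in $y$. We call $K$ *$\mathcal N$-essential* if Definition 1.2 holds with perturbations in $\mathcal N$.

For $\phi\in\mathcal M$, the scalar function $f=\max_i\phi_i$ has the same solution set as $\phi$. Let $p_f$ and $G_f$ be its maps as defined above, with a single criterion. If $Q$ is open and closed in $S(\phi)$, its *index* is the Brouwer degree of $G_f$ on any bounded open $O\subset R^n$ with $Q\subset O$ and $\overline O\cap S(\phi)=Q$.

**Theorem 2.5** *Let $X\subset R^n$ be a convex body, $\phi\in\mathcal M$, and $K$ be a connected component of $S(\phi)$. For all $n$ and $m$,*

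1) *$K$ is $\mathcal N$-essential if and only if every neighborhood of $K$ contains an open and closed subset of $S(\phi)$ of nonzero index; and*

2) *if $K$ is open in $S(\phi)$, then it is $\mathcal N$-essential if and only if its index is nonzero.*

*Both statements remain true if only the continuous members of $\mathcal N$ that are $C$-convex in $y$ are admitted as perturbations.*

*Proof* It suffices to prove 1).

$\Leftarrow$ Let $Y$ be a closed neighborhood of $K$. Its interior relative to $X$ contains a set $Q$ of nonzero index. Choose $O$ as above with $\Pi(\overline O)\subset Y$. There is $c>0$ with $f(x,p_f(x))\le-c$ on $X\cap\partial O$. Suppose that $\psi\in\mathcal N$, $\|\psi-\phi\|<c$, and $S(\psi)\cap Y=\emptyset$. Choose a continuous $g:Y\to X$ with $\psi(x,g(x))\in-\mathrm{int}C$, and consider the homotopy
$$z-(1-t)p_f(\Pi z)-tg(\Pi z).$$
A zero $z\in\partial O$ would lie in $X$, and it would be a convex combination of two points $y$ with $\psi(z,y)\in-\mathrm{int}C$. This contradicts $\psi(z,z)\notin-\mathrm{int}C$. For $t=1$ the map has no zero on $\overline O$. So the index of $Q$ is zero, a contradiction.

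$\Rightarrow$ Suppose that the condition fails. Since $K$ is a component of a compact set, it lies in an open and closed $Q\subset S(\phi)$ all of whose open and closed subsets have index zero. Take a compact neighborhood $U$ of $Q$ in $R^n$ with $U\cap S(\phi)=Q$. For small $r>0$, the open $r$-neighborhood of $Q$ has finitely many components, and $G_f$ has degree zero on each. Applying Lemma 1.3 3) to them and letting $r\to0$ gives $\rho(G_f,U)=0$. By Lemma 2.2, some closed neighborhood $Y$ of $K$ is not stable for the scalar function $f$.

Fix $\delta,\theta$ satisfying (1). Choose a scalar perturbation $\Psi$ of $f$ with $\|\Psi-f\|<\theta\delta/2$ and no solution in $Y$. Choose a continuous $g:X\to\mathrm{int}X$ with $\Psi(x,g(x))<0$ for $x\in Y$. For $x\in Y$, take $w$ as in Lemma 1.10 2). Then $\Psi(x,w)\ge0$, so $\phi_i(x,w)>-\theta\delta/2$ for some $i$. Therefore the relatively open sets
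$$\{x\in Y:\ \exists\zeta\in D_i(x),\ \langle\zeta,g(x)-x\rangle<0\},\quad i=1,\cdots,m,$$
cover $Y$. Shrink them to a closed cover $Y_1,\cdots,Y_m$. By Lemma 1.3 1), each $D_i$ has a continuous selection $\eta_i$ on $X$ such that $c_i(x):=\langle\eta_i(x),g(x)-x\rangle<0$ on $Y_i$. Put $\beta=\min_ic_i$ and
$$\psi_i(x,y)=\max\{\phi_i(x,y)-\delta,\ \langle\eta_i(x),y-x\rangle-\theta(c_i(x)-\beta(x))\}.$$
This function is continuous and convex in $y$, and $\|\psi-\phi\|\le\delta$. For each $x$, we have $\psi_i(x,x)=0$ whenever $c_i(x)=\beta(x)$. So $\psi\in\mathcal N$.

For $x\in Y$ and $y=x+\theta(g(x)-x)$, the first entry of the maximum is negative by (1), and the second equals $\theta\beta(x)<0$. Hence $S(\psi)\cap Y=\emptyset$, and $K$ is not $\mathcal N$-essential. ∎

**Remark 2.6** Theorem 2.5 is a vector counterpart of the theorem of O'Neill [8], and its proof uses Hopf's theorem in the same way. For the problems considered here, it identifies the components whose existence is the subject of [7]. Every $\mathcal N$-essential set is essential, but the converse is false, see Remark 3.5.

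## 3 Applications to Vector Variational Inequalities

In this section, $X\subset R^n$ is a convex body and $T=(T_1,\cdots,T_m):X\to(R^n)^m$ is continuous. The vector variational inequality (for short, VVI) is the VKFI with $\phi_i(x,y)=\langle T_i(x),y-x\rangle$. We denote this function by $\phi_T$, and put $F(x,\lambda)=T(x)\lambda$. A point $x\in\mathrm{int}X$ is a solution exactly when $F(x,\lambda)=0$ for some $\lambda\in\Delta$.

**Lemma 3.1** *For a compact set $Y\subset\mathrm{int}X$, the following statements are equivalent:*

(i) *$Y$ is not stable for $\phi_T$;*

(ii) *for every $\varepsilon>0$, there is a continuous $v:Y\to S^{n-1}$ with $\langle T_i(x),v(x)\rangle<\varepsilon$ for all $i$ and $x\in Y$;*

(iii) *$T$ is a uniform limit of continuous maps whose VVIs have no solution in $Y$.*

*Proof* (i) $\Rightarrow$ (ii) Let $r=\mathrm{dist}(Y,\partial X)$. Take $\psi\in\mathcal M$ within less than $r\varepsilon$ of $\phi_T$ and with no solution in $Y$. Take a continuous $g:Y\to X$ with $\psi(x,g(x))\in-\mathrm{int}C$, and put $v(x)=(g(x)-x)/|g(x)-x|$. By convexity, $\psi_i(x,x-rv(x))\ge0$. Hence $\langle T_i(x),v(x)\rangle<\varepsilon$.

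(ii) $\Rightarrow$ (iii) Extend $v$ to $X$ with $|v|\le1$, and replace $T_i$ by $T_i-\varepsilon v$.

(iii) $\Rightarrow$ (i) is clear. ∎

Lemma 1.6 also gives the exact size of the perturbation needed to remove the solutions.

**Theorem 3.2** *Let $n\ge2m+1$ and let $Y\subset\mathrm{int}X$ be compact. Then*
$$\inf\{\|T'-T\|:\ T'\text{ continuous},\ S(\phi_{T'})\cap Y=\emptyset\}=\rho(F,Y\times\Delta).$$

*Proof* If $T'$ has no solution in $Y$, then $T'(x)\lambda$ has no zero on $Y\times\Delta$ and is within $\|T'-T\|$ of $F$. Conversely, let $F'$ have no zero on $Y\times\Delta$, with $\|F'-F\|<r$. Put $\xi_i=T_i+F'-F$, so that $\xi\lambda=F'$. Apply Lemma 1.6, with $D(x)$ the product of the open balls of radius $r$ about the points $T_i(x)$. Extend $\eta-T$ to $X$ without increasing its norm, and add $T$. The resulting map is within $r$ of $T$ and has no solution in $Y$. ∎

Now let $\bar x\in\mathrm{int}X$ be an isolated solution. By Lemma 1.3 1), a punctured neighborhood of $\bar x$ carries a *descent field*, that is, a continuous unit vector field $v_0$ with $\langle T_i(x),v_0(x)\rangle<0$ for all $i$.

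**Theorem 3.3** *Let $\bar x\in\mathrm{int}X$ be an isolated solution of the VVI, $L=\mathrm{span}\{T_1(\bar x),\cdots,T_m(\bar x)\}$, and $k=\dim L$.*

1) *If $0$ is not in the relative interior of $\mathrm{co}\{T_1(\bar x),\cdots,T_m(\bar x)\}$, then $\{\bar x\}$ is not essential.*

2) *Otherwise $k<\min\{m,n\}$. The normalized projection of a descent field to $L^\perp$, restricted to a small sphere about $\bar x$, defines a homotopy class $\omega$ of maps $S^{n-1}\to S^{n-k-1}$. The set $\{\bar x\}$ is essential if and only if $\omega$ is not null.*

3) *For every $k$ with $0\le k<\min\{m,n\}$, every such class occurs.*

*Proof* Let $P=\{v:\langle T_i(\bar x),v\rangle\le0,\ \forall i\}$ and $P_1=P\cap S^{n-1}$. As $x\to\bar x$, the distance from $v_0(x)$ to $P$ tends to zero. Hence $P_1\ne\emptyset$. Let $\pi(v)$ be the normalized metric projection of $v$ onto $P$, defined whenever that projection is nonzero.

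By compactness, there are a closed ball $B\subset\mathrm{int}X$ about $\bar x$, containing no other solution, and $\varepsilon_0>0$ with the following property: $\pi(v)$ is defined for every unit vector $v$ such that $\max_i\langle T_i(x),v\rangle<2\varepsilon_0$ for some $x\in B$. Take $v_0$ on $B\setminus\{\bar x\}$. The class $\omega$ of $\pi\circ v_0:\partial B\to P_1$ does not change when $B$ is shrunk. It does not depend on $v_0$, since normalized convex combinations of descent fields are descent fields. We claim that $B$ is stable if and only if $\omega$ is not null.

Suppose that $B$ is not stable. Choose $c>0$ with $\langle T_i,v_0\rangle\le-c$ on $\partial B$. Take $v$ on $B$ from Lemma 3.1, with $\varepsilon=\min\{\varepsilon_0,c/4\}$. On $\partial B$, put $v_t=(1-t)v+tv_0$. For $t\ge1/4$, we have $\langle T_i,v_t\rangle<0$. For $t\le1/4$, we have $|v_t|\ge1/2$ and $\langle T_i,v_t\rangle<\varepsilon$. Thus $\pi(v_t/|v_t|)$ is a homotopy from $\pi\circ v$ to $\pi\circ v_0$. Since $\pi\circ v$ extends over $B$, the class $\omega$ is null.

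Conversely, let $\omega$ be null and $\varepsilon>0$. Choose a smaller concentric ball $B'$ with two properties. First, $|T_i(x)-T_i(\bar x)|<\varepsilon/2$ on $B'$. Second, for $x\in\partial B'$, all vectors $u$ on the normalized segment from $v_0(x)$ to $\pi(v_0(x))$ satisfy $\langle T_i(\bar x),u\rangle<\varepsilon/2$. Keep $v_0$ outside $B'$. Inside $B'$, follow these segments and then a null-homotopy in $P_1$. The resulting field satisfies Lemma 3.1 (ii). This proves the claim.

In case 1), separation gives $v\in P_1$ with $-v\notin P$. Normalized segments ending at $v$ contract $P_1$, so $\omega$ is null. In case 2), a combination of the $T_i(\bar x)$ with positive coefficients vanishes. Hence $k<m$ and $P=L^\perp$. Also $k<n$, because $P_1\ne\emptyset$. This proves 1) and 2).

For 3), let $L$ be a subspace of dimension $k$, spanned by vectors $a_1,\cdots,a_m$ with sum zero. Let $f$ be a continuous map from $S^{n-1}$ to the unit sphere of $L^\perp$. On the unit ball, put
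$$T_i(x)=a_i-|x|f(x/|x|),\qquad T_i(0)=a_i.\tag{3}$$
Then $f(x/|x|)$ is a descent field, so $0$ is an isolated solution with $\omega=[f]$. ∎

We can now show that the dimension bound in Theorems 2.1 and 2.3 is sharp.

**Theorem 3.4** *Let $m\notin\{1,3,7\}$. There is a VVI with $m$ criteria on the unit ball of $R^{2m}$ for which $0$ is an isolated solution and $\{0\}$ is essential for $\phi_T$ but not for $\widehat{\phi_T}$.*

*Proof* Take (3) with $n=2m$ and $k=m-1$, and let $f:S^{2m-1}\to S^m$ represent the Whitehead square of the identity of $S^m$. By the theorem of Adams [19], $f$ is not null-homotopic for $m\notin\{1,3,7\}$. So $\{0\}$ is essential for $\phi_T$, by Theorem 3.3.

The map $\lambda\mapsto u=\sum_i\lambda_ia_i$ identifies $\Delta$ with a simplex in $L$ that has $0$ in its interior. In these coordinates,
$$F(x,u)=(u,-|x|f(x/|x|))\in L\oplus L^\perp.$$
This map is positively homogeneous and vanishes only at the origin. On spheres about the origin, it represents the $(m-1)$-fold suspension of $-f$. That suspension is null-homotopic, since suspension annihilates Whitehead products [20]. Changing $F$ in a small ball about the origin therefore gives maps $F'$ without zeros, arbitrarily close to $F$. The functions $\langle F'(x,\lambda),y-x\rangle$ belong to $\mathcal W$, approximate $\widehat{\phi_T}$, and have no solution in $\mathrm{int}X$. ∎

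**Remark 3.5** In Theorem 3.3 2) with $k\ge1$, descent fields near $\bar x$ avoid the directions of $L$. So $\bar x$ has index zero and is not $\mathcal N$-essential, although it may be essential. For example, take (3) with $n=4$, $m=2$, $k=1$, and $f$ the Hopf map. Then $0$ is an essential solution. Yet for each fixed weight, the weighted problem loses all its interior solutions under an arbitrarily small constant perturbation.

For $n\ge2k+3$, the class $\omega$ lies in the $k$th stable homotopy group of spheres. For $k=0,\cdots,5$, these groups are $\mathbb Z,\mathbb Z/2,\mathbb Z/2,\mathbb Z/24,0,0$. In that range, an isolated interior solution with $k=4$ or $k=5$ is never essential.

Finally, we consider whether essentiality can be decided by an algorithm. We use two results on the problem of extending a simplicial map $A\to S^d$ over a finite complex $N\supset A$. The problem is decidable when $d\ge2$ and $\dim N\le2d-1$, see [21]. It is undecidable when $d=2$ and $\dim N=4$, for a fixed triangulation of $S^2$, see [22].

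**Theorem 3.6** *Suppose that $X$, the graph of $T$, and a connected component $K$ of $S(\phi_T)$ are given as semialgebraic sets defined over the rationals.*

1) *For $n\ge2m+1$, there is an algorithm that decides whether $K$ is essential.*

2) *For $n=9$ and $m=7$, there is no such algorithm, even if $X$ is a cube, $T$ is piecewise linear, and $K\subset\mathrm{int}X$.*

*Proof* 1) The map $G=G_{\widehat{\phi_T}}$ is semialgebraic, and $S(\phi_T)$ has finitely many components. By quantifier elimination and effective triangulation [23], we can compute a compact semialgebraic neighborhood $U$ of $K$ with $U\cap S(\phi_T)=K$. We can also compute a triangulation of $U\times\Delta$ such that the sign vector of $G$ is constant on each open simplex.

It suffices to test Theorem 2.3 (ii) for this $U$. Indeed, for small $\varepsilon$, an extension over a smaller neighborhood can be glued to $G/|G|$ on the rest of $U\times\Delta$.

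The zero set of $G$ is a subcomplex. Let $A$ be the subcomplex of the barycentric subdivision spanned by the barycenters outside it. Then $A$ is a deformation retract of the complement of the zero set, and $A\subset A_\varepsilon$ for small $\varepsilon$. By Lemma 1.3 2), $K$ is essential exactly when $G|_A$ has no extension without zeros.

Send each vertex of $A$ to its sign vector. This is a simplicial map into the order complex of the nonzero sign vectors, which is a triangulated $S^{n-1}$. Its linear interpolation has the same signs as $G$ at every point, so it is homotopic to $G|_A$ in $R^n\setminus\{0\}$. Since $n+m-1\le2(n-1)-1$, the algorithm of [21] applies.

2) Let $A\subset N$ be finite complexes with $\dim N=4$, and let $f:A\to S^2$ be simplicial. Realize the triangulated sphere as the boundary of a rational convex polytope in $R^3$ with $0$ in its interior. Write $R^9=L\oplus R^3$. Choose rational vectors $a_1,\cdots,a_7$ that span $L$ and have sum zero, and a rational $e\in R^3\setminus\{0\}$.

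Embed $N$ linearly in $R^9$ with rational vertices. Choose rational cubes with
$$N\subset\mathrm{int}Q_1,\qquad Q_1\subset\mathrm{int}Q_2,\qquad Q_2\subset\mathrm{int}X.$$
Compute a rational triangulation of $X$ in which $Q_1$ and subdivisions of $N$ and $A$ are full subcomplexes. Let $\alpha$ and $\beta$ be the piecewise linear functions equal to $1$ at the vertices of $A$ and of $N$, respectively, and to $0$ at all other vertices. Let $r_A:\{\alpha>0\}\to A$ and $r_N:\{\beta>0\}\to N$ be the retractions given by barycentric coordinates. Let $h:X\to R^3$ be the piecewise linear map equal to $f$ at the vertices of $A$, to $e$ at the vertices outside $Q_1$, and to $0$ at the others. Put
$$T_i=\beta a_i-h,\quad i=1,\cdots,7.$$

On $\{\alpha>0\}$ we have $h=\alpha\,f\circ r_A\ne0$. Outside $Q_1$, $h$ is a positive multiple of $e$. The solutions in $\mathrm{int}X$ are the zeros of $h$, so they form the set $K=Q_1\cap\{\alpha=0\}$. This set is a retract of $Q_1\setminus A$, which is connected because $\dim A\le4$. Thus $K$ is a component, and it is essential exactly when $Q_2$ is stable. We show that $Q_2$ is not stable if and only if $f$ extends over $N$.

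Suppose that $\tilde f$ extends $f$, and let $0<\varepsilon<1$. On $\{\alpha\ge\varepsilon\}$, the maps $\tilde f\circ r_N$ and $f\circ r_A$ are homotopic, by moving $x$ linearly to $r_A(x)$. By Lemma 1.3 2), there is a continuous unit field $v$ on $\{\beta\ge\varepsilon\}$, with values in $R^3$, that equals $h/|h|$ on $\{\alpha\ge\varepsilon\}$. Put $v=e/|e|$ on $Q_2\setminus\mathrm{int}Q_1$. The values of $v$ omit a point of $S^8$, so $v$ extends to a map $Q_2\to S^8$. Then
$$\langle T_i,v\rangle\le\varepsilon\big(\max_j|a_j|+\max|f|\big)\quad\text{on }Q_2.$$
By Lemma 3.1, $Q_2$ is not stable.

Conversely, suppose that $Q_2$ is not stable. Choose $c>0$ such that $\max_i\langle a_i,u\rangle\ge c|u|$ for $u\in L$ and $|f|\ge c$ on $A$. Take $v$ from Lemma 3.1 with $\varepsilon=c$, and write $v=u+w$ with $u\in L$ and $w\in R^3$. On $N$ we have $\beta=1$, and so
$$c|u|-\langle h,w\rangle<c.$$
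If $w=0$ at a point of $N$, this reads $c<c$. If $w$ is a negative multiple of $h=f$ at a point of $A$, it gives $c(|u|+|w|)<c$. Both are impossible. Hence $w$ maps $N$ into $R^3\setminus\{0\}$, and $w|_A$ is linearly homotopic to $f$ in that set. By Lemma 1.3 2) and radial projection, $f$ extends over $N$.

An algorithm for essentiality would therefore decide the extension problem of [22]. ∎

**Remark 3.7** For systems of equations, Franek and Krčál [16] derived decidability and undecidability of robust solvability from extension problems, and Theorem 3.6 follows their idea. Their results concern arbitrary perturbations of a map, so they apply to the weighted family. For the vector problem, part 1) needs Theorem 2.1, and part 2) needs the separate construction above.

**Remark 3.8** Consider a game with finitely many players and convex bodies as strategy sets. Suppose that the payoffs $u^j$ are continuous, $R^m$-valued, and componentwise concave in the player's own strategy. Then $\phi(x,y)=\sum_j[u^j(x)-u^j(y_j,x_{-j})]$ belongs to $\mathcal M$, and its solutions are weakly Pareto–Nash equilibria. So if $K\subset S(\phi)$ satisfies Theorem 2.3 (ii), every sufficiently close game of this kind has such an equilibrium near $K$.

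**Remark 3.9** We have not determined whether Theorem 2.1 holds in dimension $2m$ for $m=3$ and $m=7$. Ordering cones other than $R^m_+$, and unperturbed problems that are only quasiconvex, are not treated here.
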